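\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\half}{{\textstyle\frac12}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{A short proof of optimality for\\ continuous time qubit estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Gu\c{t}\u{a}, Janssens and Kahn showed that the state of a qubit can be
estimated optimally, in the local asymptotic minimax sense, by coupling $n$
copies to a bosonic field and monitoring the field. We give a short,
self-contained proof of their theorem, for their estimator. It uses neither
local asymptotic normality nor the decomposition into irreducible
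representations.

\smallskip\noindent
The main observation is that the squared distance from the collective spin to
its preliminary estimate, suitably scaled, drops by exactly one with each
emitted photon. This controls all the error terms and reduces the risk to
variances of a single qubit. The matching lower bound takes one integration by
parts and the Cauchy--Schwarz inequality. Pure and mixed states are treated
together.
\end{abstract}

\section{Introduction}

In quantum state estimation one measures $n$ copies of an unknown state $\rho$
and reports a guess $\hat\rho_n$. We consider qubits, and judge the guess by
its \emph{risk}
\begin{equation}\label{eq.risk}
R(\rho,\hat\rho_n):=\EE\,\|\hat\rho_n-\rho\|_1^2 .
\end{equation}
Good procedures have risk of order $1/n$, and the problem is to find and attain
the best constant.

Gu\c{t}\u{a}, Janssens and Kahn \cite{GJK} solved this problem with a
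measurement built from standard elements of quantum optics. A small fraction of
the qubits is spent on a rough estimate. The others decay collectively into a
field, and heterodyne detection of the emitted light corrects the direction of
the estimated Bloch vector. A second field then reads out the energy of the
qubits, which corrects its length. The main result of \cite{GJK}, Theorem~6.1
there, says that
$$
\limsup_{n\to\infty}\ \sup_{\|\rho-\rho_0\|_1\le n^{-1/2+\epsilon}}
nR(\rho,\hat\rho_n)=8\mu_0-4\mu_0^2
$$
for every $\rho_0$ with largest eigenvalue $\mu_0>1/2$ and every
$0<\epsilon<1/12$, and that no other sequence of estimators gives a smaller
value.

The proof in \cite{GJK} goes through \emph{local asymptotic normality} (LAN).
The state $\rho^{\otimes n}$ is split into irreducible blocks, and the typical
blocks are approximated in trace norm by Gaussian states, with explicit rates on
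growing neighborhoods. A second approximation theorem compares the time
evolutions. For the lower bound, a reverse channel transports the problem to the
Gaussian model, whose minimax risk is taken from \cite{GK}.

We prove the same result (Theorem~\ref{th.main}) without approximating any
state. The risk is a second moment, so it suffices to know that the measured
observables are close in mean square to the initial collective spin
$\mathbf L$. If the rough estimate predicts the value $(0,0,j)$ for
$\mathbf L$, we put
$$
H=\frac{L_x^2+L_y^2+(L_z-j)^2}{2j}.
$$
Emission of a photon preserves $\mathbf L^2$ and raises $L_z$ by one, so it
lowers $H$ by exactly one. As $H$ is positive, its second moment can only
decrease. We show that this moment bounds the errors of both readouts. It
therefore has to be estimated only at time zero, where the fourth moment of a
binomial distribution is all that is needed. The LAN theorems of \cite{GJK},
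which have other applications, are neither used nor reproved.

Section~\ref{sec.estimation} discusses earlier work and the first stage of the
measurement. Section~\ref{sec.evolution} contains the estimates on the time
evolution, and section~\ref{sec.second} applies them to the two readouts. The
optimality theorem is stated and proved in section~\ref{sec.optimality}.

\section{State estimation}\label{sec.estimation}

The optimal constants for collective measurements on mixed qubits were found by
Hayashi and Matsumoto \cite{HM} and by Bagan et al.\ \cite{Bagan}, using
covariant measurements on the irreducible blocks. For general models the Holevo
bound has been attained through LAN \cite{YFG,YCH} and, recently, through random
purification \cite{Zhou}. These results concern other measurements. For the
continuous time measurement, the only proof known to us is that of \cite{GJK},
reproduced in \cite{Janssens}.

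The idea that one should simply measure the collective spin is well known; see
the central limit argument in \cite[section~4.3]{DGG}. Closest to our upper
bound are two recent papers. Tsang \cite{Tsang26} transfers collective
observables to bosonic ancillas in the Heisenberg picture, after replacing the
Hamiltonian by its bosonic limit. Aziz, Smerzi and Wang \cite{ASW} bound the
mean square error of such transfers at finite $n$, for other couplings and for
locally unbiased estimation in asymptotically compatible models. Our
section~\ref{sec.evolution} uses the Langevin equation and the input--output
relation \cite{GC}, written in terms of integral kernels \cite{Maassen}. What we
add is the control of the errors by $H$, a polynomial substitute for the number
operator of Holstein and Primakoff \cite{HPr}.

The method of the lower bound is known. It combines the van Trees inequality
\cite{GL} with the right logarithmic derivative for a complex parameter
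\cite{YL,Holevo}. Gill and Gu\c{t}\u{a} \cite{Gill,GG} derive Bayesian bounds
from the van Trees inequality and a dual form of the Holevo bound, and point out
that shrinking priors lead to local minimax bounds. See \cite{Suzuki} for
quantum van Trees inequalities, and \cite{Tsang20} for writing the prior as a
square. We prove the required inequality directly, and place the prior so that
pure states are covered too.

\subsection{The first stage: localizing the state}

Write $\rho=\half(\mathbf 1+\br\cdot\sigma)$ with Bloch vector
$\br=(r_x,r_y,r_z)$, so that $\|\rho-\rho'\|_1=|\br-\br'|$. The estimator of
\cite{GJK} depends on two exponents $\kappa$ and $\eta$. We assume only that
\begin{equation}\label{eq.exponents}
0<\kappa<2\eta<1/2 ,
\end{equation}
which includes the range $0<2\kappa<\eta<1/12$ used there.

Let $\tilde n$ be $n^{1-\kappa}$ rounded up to a multiple of three. Measure each
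of $\sigma_x,\sigma_y,\sigma_z$ on $\tilde n/3$ qubits, and let $\tilde\br$ be
the point of the unit ball nearest to the vector of the three averages. Denote
the corresponding state by $\tilde\rho_n$. This stage is analyzed as in
\cite{GJK}.

\begin{lemma}\label{lem.first}
For all $\rho$ and $\delta>0$ we have
$\mathbb P(|\tilde\br-\br|>\delta)\le 6\exp(-\tilde n\delta^2/18)$.
\end{lemma}

\begin{proof}
By Hoeffding's inequality \cite{Hoeffding}, the average of $k$ independent
$\pm1$ variables is farther than $t$ from its mean with probability at most
$2e^{-kt^2/2}$. Apply this to each component, with $k=\tilde n/3$ and
$t=\delta/\sqrt3$. Projection onto the ball does not increase the distance to
$\br$.
\end{proof}

There remain $m:=n-\tilde n$ qubits. Rotate the axes so that
$\tilde\br=(0,0,s)$ with $s\ge0$. If $s=0$ we stop and report $\tilde\rho_n$.
Otherwise the final estimate will be chosen from the family
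$$
\rho_{\bv}:=e^{i(v_x\sigma_x+v_y\sigma_y)}\,(\tilde\rho_n+v_z\sigma_z)\,
e^{-i(v_x\sigma_x+v_y\sigma_y)},\qquad \bv\in\mathbb R^3 .
$$
By Taylor's formula, uniformly in $s$ and for $|\bv|\le1$, the Bloch vector of
$\rho_{\bv}$ is
\begin{equation}\label{eq.taylor}
\tilde\br+D\bv+O(|\bv|^2),\qquad D\bv:=2(-sv_y,\ sv_x,\ v_z).
\end{equation}
The second stage estimates the local parameter $\bu$ defined by the linear
equation
\begin{equation}\label{eq.u}
\br=\tilde\br+D\bu/\sqrt m .
\end{equation}

\section{Time evolution of the qubits and the field}\label{sec.evolution}

Let $L_i:=\half\sum_{k=1}^m\sigma_i^{(k)}$ be the components of the collective
spin, and put
$$
j:=\frac{ms}{2},\qquad a:=\frac{L_x+iL_y}{\sqrt{2j}},\qquad K:=L_z-j .
$$
Here $j$ is just a real number, and we assume $j\ge1/2$. The commutation
relations of the spin become
\begin{equation}\label{eq.comm}
L_za=a(L_z+1),\qquad [a,a^*]=1+K/j .
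\end{equation}
Throughout this section $\psi$ is any unit vector of the $m$ qubits and an
auxiliary system on which nothing acts. This allows for mixed initial states.

\subsection{Solving the equation on the vacuum}

The qubits interact with a bosonic field through the quantum stochastic
differential equation
\begin{equation}\label{eq.qsde}
dU_t=(a\,dA_t^*-a^*dA_t-\half a^*a\,dt)\,U_t,\qquad U_0=\mathbf 1 .
\end{equation}
As $a$ is bounded, there is a unique adapted solution, and it is unitary
\cite{HP}. For $T\ge t$ the operator $U_TU_t^*$ solves the same equation started
at time $t$, and acts only on the qubits and the part $[t,T]$ of the field.

We regard a vector in the Fock space over $L^2(\mathbb R_+)$ as a square
integrable function of a finite set $\omega=\{t_1<\dots<t_k\}$ of emission
times. The photon number $N$ multiplies by $k$, and the annihilation operator of
the normalized mode $e^{-t/2}$ is
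\begin{equation}\label{eq.B}
(B\Psi)(\omega)=\int_0^\infty e^{-t/2}\,\Psi(\omega\cup\{t\})\,dt .
\end{equation}
The field starts in the vacuum $\Omega$, so the evolution is given by the
isometry $V_t\psi:=U_t(\psi\otimes\Omega)$. On the vacuum the $dA_t$ term of
\eqref{eq.qsde} vanishes. With $S_t:=e^{-ta^*a/2}$, the equation then reads
$V_t\psi=S_t\psi\otimes\Omega+\int_0^tS_{t-\tau}\,a\,dA^*_\tau\,V_\tau\psi$, and
iteration gives the familiar formula
\begin{equation}\label{eq.kernel}
(V_t\psi)(\omega)=S_{t-t_k}\,a\,S_{t_k-t_{k-1}}\cdots S_{t_2-t_1}\,a\,S_{t_1}\psi
\end{equation}
for $\omega\subset[0,t]$, and zero otherwise. Since $S_t$ commutes with $L_z$
and $a$ raises it, there are at most $m$ photons. No questions of domain arise
for $N$ or $B$.

\subsection{A number operator for the spin}

\begin{lemma}\label{lem.H}
The positive operator $H:=(L_x^2+L_y^2+K^2)/(2j)$ satisfies, for all $t\ge0$,
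\begin{gather}
\|HV_t\psi\|\le\|H\psi\|,\qquad
\|L_zV_t\psi-V_tL_z\psi\|\le\|H\psi\|, \label{eq.decrease}\\
a^*a\le H,\qquad a^*K^2a\le jH^2 . \label{eq.dominate}
\end{gather}
\end{lemma}

\begin{proof}
The operator $H+L_z=(\mathbf L^2+j^2)/(2j)$ commutes with all the $L_i$. Hence
$Ha=a(H-1)$, and $H$, $L_z$, $a^*a$ commute with one another. Moving $H$ and
$L_z$ through the product \eqref{eq.kernel} gives
$$
(H+N)V_t=V_tH,\qquad (L_z-N)V_t=V_tL_z .
$$
As $H$ and $N$ are positive and commute, the first identity shows that
$\|HV_t\psi\|$ and $\|NV_t\psi\|$ are both at most $\|H\psi\|$. Together with
the second identity this proves \eqref{eq.decrease}.

Next, from $2j\,a^*a=L_x^2+L_y^2-L_z$ and $j\ge1/2$ we get
$$
H=a^*a+\frac{K^2+K+j}{2j}\ \ge\ a^*a+\frac{(K+1)^2}{4j}\ \ge\ a^*a .
$$
All these operators commute, so the inequality $(x+y)^2\ge4xy$ yields
$jH^2\ge a^*a(K+1)^2=a^*K^2a$.
\end{proof}

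\subsection{Transfer of the spin to the field}

We now show that the field mode $B$ at a late time reproduces the spin operator
$a$ at time zero.

\begin{theorem}\label{th.transfer}
For every $T\ge0$,
$$
\|BV_T\psi-V_Ta\psi\|\le j^{-1/2}\,\|H\psi\|+e^{-T/2}\,\|H\psi\|^{1/2}.
$$
\end{theorem}

\begin{proof}
For an operator $X$ on the qubits and $0\le t\le T$, let
$\Phi_t(X):=U_TU_t^*XV_t\psi$. By \eqref{eq.kernel}, applied on $[0,t]$ and on
$[t,T]$, the value $\Phi_t(X)(\omega)$ is the product for $(V_T\psi)(\omega)$
with $X$ inserted at time $t$. That is, if $t_i<t<t_{i+1}$, where $t_0:=0$ and
$t_{k+1}:=T$, then $S_{t_{i+1}-t_i}$ is replaced by $S_{t_{i+1}-t}XS_{t-t_i}$.

Inserting $a$ at time $t$ is the same as adding $t$ to $\omega$. So
\eqref{eq.B} gives the input--output relation
\begin{equation}\label{eq.inout}
BV_T\psi=\int_0^Te^{-t/2}\,\Phi_t(a)\,dt .
\end{equation}
For fixed $\omega$, the function $t\mapsto\Phi_t(a)(\omega)$ is continuous at
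each $t_i$, because $a$ commutes with itself. Between these points,
differentiation and \eqref{eq.comm} give the Langevin equation
$$
\frac{d}{dt}\Phi_t(a)=\frac12\Phi_t([a^*a,a])
=-\frac12\Phi_t(a)-\frac1{2j}\Phi_t(Ka).
$$
Integrate the derivative of $e^{-t/2}\Phi_t(a)$ over $[0,T]$. Using
$\Phi_0(a)=V_Ta\psi$, $\Phi_T(a)=aV_T\psi$ and \eqref{eq.inout}, we find
$$
V_Ta\psi-BV_T\psi
=\frac1{2j}\int_0^Te^{-t/2}\,\Phi_t(Ka)\,dt+e^{-T/2}aV_T\psi .
$$
By Lemma~\ref{lem.H} we have
$\|\Phi_t(Ka)\|=\|KaV_t\psi\|\le\sqrt j\,\|H\psi\|$ and
$\|aV_T\psi\|^2\le\|HV_T\psi\|\le\|H\psi\|$. The claim follows.
\end{proof}

\section{The second stage}\label{sec.second}

Fix a constant $c>0$. In this section we condition on the result of the first
stage, and assume that
\begin{equation}\label{eq.good}
|\br|\ge2c,\qquad |\tilde\br-\br|\le c\,n^{\eta-1/2}.
\end{equation}
Put $\gamma_n:=n^{2\eta-1/2}$, which tends to zero. The constants in $O(\cdot)$,
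and the meaning of ``large $n$'', depend only on $c$, $\kappa$ and $\eta$. From
\eqref{eq.good} and \eqref{eq.u} we get $s\ge c$ and $|u_i|\le n^\eta$, and both
$s$ and $r_z$ equal $|\br|+O(\gamma_n)$. In particular $j$ is of order $n$, and
section~\ref{sec.evolution} applies for large $n$.

Let $\psi$ be a purification of $\rho^{\otimes m}$. In this state $2L_i-mr_i$ is
a centered sum of $m$ independent signs, so its fourth moment is at most $3m^2$.
Hence
$$
\|(L_i-m\tilde r_i/2)^2\psi\|\le m+m^2(r_i-\tilde r_i)^2 .
$$
Since $H=\sum_i(L_i-m\tilde r_i/2)^2/(ms)$, the triangle inequality gives
\begin{equation}\label{eq.initial}
\|H\psi\|\le\frac{3+m|\br-\tilde\br|^2}{s}=O(n^{2\eta}).
\end{equation}
The coupling \eqref{eq.qsde} is kept on for a time $T\ge\ln n$. By
Theorem~\ref{th.transfer}, \eqref{eq.decrease} and \eqref{eq.initial},
\begin{equation}\label{eq.errors}
\|BV_T\psi-V_Ta\psi\|=O(\gamma_n),\qquad
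m^{-1/2}\|L_zV_T\psi-V_TL_z\psi\|=O(\gamma_n).
\end{equation}

\subsection{Heterodyne detection}

Heterodyne detection of the mode $e^{-t/2}$ measures the normal operator
$B+B_v^*$, where $B_v$ annihilates an additional mode in the vacuum state. Its
outcome $\zeta\in\mathbb C$ defines the estimates $\tilde u_x,\tilde u_y$ by
$$
\zeta=\sqrt s\,(-\tilde u_y+i\tilde u_x).
$$
By \eqref{eq.u}, the corresponding true value is
$\beta:=\sqrt s\,(-u_y+iu_x)=\langle\psi,a\psi\rangle$. The operator
$\sqrt{ms}\,(a-\beta)$ is a sum of $m$ centered copies of
$\sigma_+=(\sigma_x+i\sigma_y)/2$ acting on independent qubits. Therefore
$$
\|(a-\beta)\psi\|^2\le\frac{\Tr(\rho\,\sigma_+^*\sigma_+)}{s}=\frac{1-r_z}{2s}.
$$
The additional mode contributes one unit of noise, so \eqref{eq.errors} gives
$$
\EE|\zeta-\beta|^2=1+\|(B-\beta)V_T\psi\|^2\le1+\frac{1-r_z}{2s}+O(\gamma_n).
$$
Multiplying by $4s$, we obtain
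\begin{equation}\label{eq.transverse}
4s^2\,\EE\big[(\tilde u_x-u_x)^2+(\tilde u_y-u_y)^2\big]
\le2(1+|\br|)+O(\gamma_n).
\end{equation}

\subsection{Reading out the energy}

The qubits are next coupled to a fresh vacuum field for a time $T'\ge\sqrt n$,
by equation \eqref{eq.qsde} with $L_z/\sqrt m$ in place of $a$. The solution is
$\exp\big(m^{-1/2}L_z\otimes(A_t^*-A_t)\big)$, which displaces $A_t$ by
$tL_z/\sqrt m$. Homodyne detection of $(A_{T'}+A_{T'}^*)/(2T')$ therefore
returns the value of $L_z/\sqrt m$ plus an independent centered Gaussian of
variance $1/(4T')$. Following \cite{GJK}, the estimate $\tilde u_z$ is obtained
by subtracting $j/\sqrt m$ and adding a further independent centered Gaussian of
variance $1/(2\sqrt m)$.

The heterodyne detection acts on the first field only, so it does not change the
marginal distribution of $L_z$. As $j/\sqrt m+u_z=\sqrt m\,r_z/2$, we have
$$
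4\,\EE(\tilde u_z-u_z)^2=m^{-1}\|(2L_z-mr_z)V_T\psi\|^2+O(n^{-1/2}).
$$
At time zero, $m^{-1}\|(2L_z-mr_z)\psi\|^2=1-r_z^2$. Thus \eqref{eq.errors}
gives
\begin{equation}\label{eq.radial}
4\,\EE(\tilde u_z-u_z)^2\le1-|\br|^2+O(\gamma_n).
\end{equation}

Finally, components that are too large are discarded. The estimator is
\begin{equation}\label{eq.estimator}
\hat\rho_n:=\rho_{\hat\bu/\sqrt m},\qquad
\hat u_i:=\begin{cases}\tilde u_i&\text{if }|\tilde u_i|\le3n^\eta,\\
0&\text{otherwise.}\end{cases}
\end{equation}

{\bf Remark.} This is the estimator of \cite{GJK}, where $s$ is written
$2\mu-1$, $j$ is written $j_n$, and the number $m$ of remaining qubits is again
called $n$. We label the quadratures according to the displacement $-u_y+iu_x$
used there, and normalize $L_z$ to have the half-integer eigenvalues used there.
Near a pure state, $\hat\rho_n$ may have a negative eigenvalue. Replacing it by
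the nearest state can only reduce the loss, so the theorem below holds with or
without this correction.

\section{Asymptotic optimality}\label{sec.optimality}

\begin{theorem}\label{th.main}
Let $\hat\rho_n$ be the estimator \eqref{eq.estimator}, with exponents as in
\eqref{eq.exponents}. Let $\rho_0$ be a qubit state with largest eigenvalue
$\mu_0\in(1/2,1]$, and let $0<\epsilon<1/2$. Then
\begin{equation}\label{eq.main1}
\lim_{n\to\infty}\ \sup_{\|\rho-\rho_0\|_1\le n^{-1/2+\epsilon}}
nR(\rho,\hat\rho_n)=8\mu_0-4\mu_0^2 .
\end{equation}
Every sequence of estimators $\hat\varrho_n$, based on arbitrary measurements on
$n$ copies, satisfies
\begin{equation}\label{eq.main2}
\liminf_{n\to\infty}\ \sup_{\|\rho-\rho_0\|_1\le n^{-1/2+\epsilon}}
nR(\rho,\hat\varrho_n)\ge8\mu_0-4\mu_0^2 .
\end{equation}
In particular, $\hat\rho_n$ is locally asymptotically minimax.
\end{theorem}

\begin{proof}
Let $C(x):=2(1+x)+(1-x^2)$. The Bloch vector of $\rho_0$ has length
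$s_0:=2\mu_0-1$, and $C(s_0)=8\mu_0-4\mu_0^2$.

\emph{Upper bound.} Assume \eqref{eq.good}. Since $|u_i|\le n^\eta$, the
truncation in \eqref{eq.estimator} gives $|\hat u_i-u_i|\le|\tilde u_i-u_i|$.
Since $|\hat\bu|=O(n^\eta)$, equations \eqref{eq.taylor} and \eqref{eq.u} give
$$
\sqrt m\,\|\hat\rho_n-\rho\|_1\le|D(\hat\bu-\bu)|+O(\gamma_n)
\le|D(\tilde\bu-\bu)|+O(\gamma_n).
$$
The sum of \eqref{eq.transverse} and \eqref{eq.radial} reads
$\EE|D(\tilde\bu-\bu)|^2\le C(|\br|)+O(\gamma_n)$. By Lemma~\ref{lem.first}, the
second condition in \eqref{eq.good} fails with probability at most
$6\exp(-c^2n^{2\eta-\kappa}/18)$, and the loss is always $O(1)$. As
$n/m=1+O(n^{-\kappa})$, we conclude that
\begin{equation}\label{eq.upper}
nR(\rho,\hat\rho_n)\le C(|\br|)+O(n^{-\kappa}+n^{2\eta-1/2})
\qquad\text{uniformly for }|\br|\ge2c .
\end{equation}
Taking $c=s_0/4$ shows that the upper limit in \eqref{eq.main1} is at most
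$C(s_0)$. It remains to prove \eqref{eq.main2}, which applies to $\hat\rho_n$ as
well.

\emph{Lower bound.} Choose the axes so that $\rho_0$ has Bloch vector
$(0,0,s_0)$, and write $w:=r_x+ir_y$ and $z:=r_z$. Let $M$ be the positive
operator valued measure that produces $\hat\varrho_n$. Let $\hat\br$ be the
projection of the vector $\mathrm{Re}\,\Tr(\hat\varrho_n\sigma)$ onto the unit
ball. Its coordinates $\hat w,\hat z$ are bounded, and
$$
\|\hat\varrho_n-\rho\|_1^2\ge|\hat w-w|^2+|\hat z-z|^2 .
$$

For $0<\delta\le s_0$, let $G$ be the closed ball with center
$(0,0,s_0-\delta/2)$ and radius $\delta/4$. The states in $G$ are invertible and
lie within distance $\delta$ of $\rho_0$. By rescaling a fixed bump function,
choose a smooth real $q$ supported in $G$ with $\int q^2\,d\br=1$ and
$\int|\nabla q|^2\,d\br=c_0\delta^{-2}$, where $c_0$ is an absolute constant.

We treat the two coordinates together. Let $(\theta,\partial)$ be either
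$\big(w,\half(\partial_{r_x}-i\partial_{r_y})\big)$ or $(z,\partial_{r_z})$, so
that $\partial\theta=1$. On $G$ define
$$
F:=\int(\hat\theta-\theta)\,dM,\qquad \ell:=(\partial\rho)\rho^{-1},\qquad
Z:=2\,\partial q+q\sum_{k=1}^n\ell^{(k)} .
$$
Then $\partial F=-\mathbf 1$ and
$\partial(q^2\rho^{\otimes n})=qZ\rho^{\otimes n}$. Integration by parts and the
Cauchy--Schwarz inequality give
\begin{equation}\label{eq.cs}
1=\Big|\int\Tr(qFZ\rho^{\otimes n})\,d\br\Big|^2
\le\int q^2\,\Tr(\rho^{\otimes n}FF^*)\,d\br\ \cdot
\int\Tr(\rho^{\otimes n}Z^*Z)\,d\br .
\end{equation}
With $f:=\hat\theta-\theta$ we have
$\int|f|^2dM-FF^*=\int(f-F)\,dM\,(f-F)^*\ge0$. So the first factor in
\eqref{eq.cs} is at most the Bayes risk
$$
R_\theta:=\int q^2\,\EE_\rho|\hat\theta-\theta|^2\,d\br .
$$
In the second factor the cross terms vanish, because
$\Tr(\rho\ell)=\Tr\,\partial\rho=0$. Hence
$$
\Tr(\rho^{\otimes n}Z^*Z)=4|\partial q|^2+nq^2I_\theta,\qquad
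I_\theta:=\Tr\big((\partial\rho)\rho^{-1}(\partial\rho)^*\big).
$$
Here $\rho^{-1}=2(\mathbf 1-\br\cdot\sigma)/(1-|\br|^2)$, and $\partial\rho$ is
$\sigma_+^*/2$ or $\sigma_z/2$ respectively. On $G$ we have
$|w|\le\delta/4\le1-z$ and $z\ge s_0-3\delta/4$, so that
\begin{align*}
1/I_w&=2(1+z)-\frac{2|w|^2}{1-z}\ \ge\ 2(1+s_0-\delta)=:b_w,\\
1/I_z&=1-|\br|^2\ \ge\ 1-s_0^2=:b_z .
\end{align*}
Multiply \eqref{eq.cs} by $b_\theta$. Since $0\le b_\theta\le4$ and
$b_\theta I_\theta\le1$, we get $b_\theta\le R_\theta\,(n+16c_0\delta^{-2})$.
Adding the two cases,
\begin{equation}\label{eq.lower}
\sup_{\|\rho-\rho_0\|_1\le\delta}R(\rho,\hat\varrho_n)\ \ge\ R_w+R_z\ \ge\
\frac{C(s_0)-2\delta}{n+16c_0\delta^{-2}} .
\end{equation}
The choice $\delta=n^{-1/2+\epsilon}$ gives \eqref{eq.main2}.
\end{proof}

{\bf Remark.} By \eqref{eq.upper} and \eqref{eq.lower}, the radius
$n^{-1/2+\epsilon}$ may be replaced by any $\delta_n\to0$ with
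$\sqrt n\,\delta_n\to\infty$. The estimator does not depend on this radius or on
$\rho_0$.

\section{Conclusions}

After the first stage has localized the state, the optimality theorem of
\cite{GJK} rests on three facts.
\begin{itemize}
\item[I] The positive operator $H$ loses one unit per emitted photon. Its
initial second moment therefore bounds the disturbance of the energy, and also
the error in the transfer of the transverse spin to the field.
\item[II] Up to these errors, the two readouts are sums over independent qubits
plus detector noise. Their contributions to $nR$ are at most $2(1+s_0)=4\mu_0$
and $1-s_0^2=4\mu_0(1-\mu_0)$.
\item[III] An integration by parts shows that no measurement can improve on
either number.
\end{itemize}
The argument includes pure states, extends the range of $\epsilon$ from
$(0,1/12)$ to $(0,1/2)$, and gives rates in both bounds. As in \cite{GJK}, the
totally mixed state is excluded, since the coupling constant $1/\sqrt{ms}$ is
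singular at $s=0$.

\end{document}
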